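# Every Deterministic Commutative Cipher on a Fixed Domain Has a Subexponential Quantum Attack

Claude

*Autonomous unpublished manuscript*

**Abstract**—Protocols for mining distributed data use commutative encryption abstractly, so that a broken cipher can be replaced by another. This paper limits the quantum security of every replacement that is deterministic, commutes exactly, and permutes a fixed set of $t$-bit strings. Nothing is assumed about its algebraic structure or key distribution. For a randomly generated key, one known plaintext lets a quantum attacker encrypt and decrypt throughout that plaintext's orbit in time $2^{O(\sqrt t)}$. With adaptive classical encryption queries, or a public encryption key, time and queries fall to $2^{O((t\log t)^{1/3})}$. The second attack takes polynomial time if shortest lattice vectors can be approximated within some polynomial factor in quantum polynomial time.

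**Index Terms**—Commutative encryption, privacy-preserving data mining, quantum algorithms, lattices.

## 1 Introduction

Organizations that cannot pool their records often need to learn which values they have in common. Commutative encryption offers a simple method. Every site encrypts every value, and equal values give equal ciphertexts whatever the order of the sites. Kantarcioglu and Clifton [1] build their union of locally frequent itemsets this way. The same tool underlies mental poker [2] and private set intersection [3], [4].

The protocol of [1] is designed for any secure cipher with two properties: encryptions commute, and distinct messages stay distinct. Its communication is proportional to the ciphertext length $t$. The generality matters, because the suggested ciphers, Pohlig-Hellman and RSA, fall to Shor's algorithm [5]. Isogeny-based group actions [6] survive that algorithm but admit Kuperberg's subexponential attack [7].

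These attacks all compute in a known group. Shor's algorithm needs repeated squaring, and Kuperberg's needs a Fourier transform over the group. The definition of commutative encryption supplies neither. There need be no way to combine two keys into one, and applying a key a million times may take a million steps. Could a cipher that conceals its group have exponential quantum security, as block ciphers are believed to? Could it remain secure if lattice cryptography failed?

We answer the first question negatively, and the second negatively for chosen-plaintext security. Counting a call to the cipher as one operation, we prove the following.

1. From one known plaintext, an attacker obtains a working substitute for the key in quantum time $2^{O(\sqrt t)}$ (Theorem 5.1).
2. With adaptive classical encryption queries, the time and the number of queries are $2^{O((t\log t)^{1/3})}$ (Theorem 4.2). If the encryption key is public, no queries are needed.
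3. The second attack takes polynomial time if some polynomial approximation to the shortest vector problem is quantumly easy (Theorem 4.2).

The attacks succeed with probability at least $0.9$ over the victim's key and their own randomness. The substitute works on the orbit of the starting plaintext, which is the whole domain when the keys act transitively. Transitive or not, the cipher fails the indistinguishability requirement of [1] against attackers running in time $2^{O(\sqrt t)}$. Thus $\lambda$ bits of quantum security require $t=\Omega(\lambda^2)$.

We assume throughout that encryption is deterministic, maps a fixed domain to itself, and commutes on all inputs. Schemes with growing ciphertexts, a bounded number of layers, or occasional failures of commutativity are not covered.

### 1.1 Overview of the Attack

The attacker generates $O(t)$ keys of its own. By a counting argument, the victim's key probably acts on the given orbit as a product of some of these keys and their inverses. The task is to find such a product.

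Phase estimation gives noisy information about the relations among keys. Without fast powering, precision $2^{-w}$ costs about $2^w$ encryptions. We place the estimates in a lattice of dimension larger than $t$. General-purpose guarantees for lattice reduction are too weak here, since they depend on that dimension. However, there are at most $2^t$ ciphertexts, so the relations form a very dense sublattice. We give a reduction procedure whose guarantee depends on this density. It succeeds with blocks of size $\beta$ once $\beta w^2$ exceeds a constant times $t\log(8\beta)$. Balancing $\beta$ and $w$ gives the exponent $1/3$.

With chosen plaintexts, the victim's key can take part in the phase estimation. With one known plaintext it cannot. We then use the relations among the attacker's keys to construct an explicit finite group, and run Kuperberg's algorithm there.

## 2 Background and Related Work

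We first describe earlier quantum attacks and the sources of our techniques, and then state the results we use.

Kitaev [8] finds stabilizers of abelian actions in polynomial time when large powers are cheap. Armknecht et al. [9] give a general quantum attack on encryption that is homomorphic over abelian groups. A commutative cipher need not have any operation on ciphertexts. Childs, Jao, and Soukharev [10] apply hidden shift algorithms to class group actions. In the restricted effective actions of Alamati et al. [11], only generators can be applied efficiently, as here, but the group has a public description. Lattice methods have been used to evaluate such actions [12], [13].

For an explicit group, a sequence of repeated shifts gives the generalized hidden shift problem of Childs and van Dam [14]. Brakerski et al. [15] relate a version of it to learning with errors. The connection between repeated encryption and lattices is therefore known for explicit groups, as is the bound $2^{O(\sqrt t)}$. Our contribution is to prove the bounds above with no description of the group, no bound on its rank, and no condition on the key distribution. We know of no earlier subexponential attack in this generality.

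Recovering relations from low-precision Fourier samples by lattice reduction comes from Regev's factoring algorithm [16]. That algorithm uses about $\sqrt t$ generators, which cannot suffice for groups of high rank. Kuperberg [17] shows that hidden subgroup problems without fast powering can encode lattice problems. Our density argument adapts Kirchner and Fouque's analysis of overstretched NTRU [18], which rests on a lemma of Pataki and Tural [19]. A related use of volume appears in [20]. Our reduction procedure modifies Schnorr's semi-block reduction [21].

The results concern the encryption tool and do not rule out private mining by other means. For example, Tassa [22] computes the union of itemsets without commutative encryption.

### 2.1 Commutative Encryption

**Definition 2.1.** A *commutative cipher* on $X\subseteq\{0,1\}^t$, $t\ge2$, has a public randomized key generator and public deterministic algorithms $E$ and $D$. For all keys $K,K'$, the map $E_K$ permutes $X$, its inverse is $D_K$, and $E_KE_{K'}=E_{K'}E_K$.

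Injectivity already follows from conditions (3) and (4) of [1], if they hold for every number of layers. If a key merges two messages, so does every product containing it, and a long enough random product almost certainly contains it.

The *orbit* of $x$ is taken under the abelian group generated by all the $E_K$. The cipher is *transitive* if there is one orbit. For commuting permutations $g_1,\ldots,g_m$ and $v\in\mathbb Z^m$, write $g^v=g_1^{v_1}\cdots g_m^{v_m}$.

**Definition 2.2.** A *substitute for $K$ at $x$* consists of keys $K_1,\ldots,K_m$ generated by the attacker and a vector $v$ with $g^v x=E_K(x)$, where $g_i=E_{K_i}$. Its *length* is $\|v\|_1$.

By commutativity, $g^v=E_K$ and $g^{-v}=D_K$ on the entire orbit of $x$. Either map can be evaluated with $\|v\|_1$ calls. The attacker evaluates only its own keys in superposition, using the public algorithms.

### 2.2 Lattices

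Logarithms are base 2, and unmarked vector norms are Euclidean. For a basis $b_1,\ldots,b_d$ with Gram-Schmidt vectors $b_i^*$, put $\ell_i=\log\|b_i^*\|$. We use two standard algorithms.

- LLL reduction [23] takes polynomial time and returns a size-reduced basis with $\ell_{i+1}\ge\ell_i-1/2$. It never increases $\max_i\ell_i$, decreases $\min_i\ell_i$, or increases a partial sum $\ell_1+\cdots+\ell_j$.
- A *Hermite-Korkine-Zolotarev (HKZ) basis* is size-reduced, and each $b_i^*$ is a shortest nonzero vector of the lattice projected orthogonally to $b_1,\ldots,b_{i-1}$. It also satisfies $\ell_{i+1}\ge\ell_i-1/2$. In rank $r$, one can be computed in time $2^{O(r)}$ times a polynomial in the input length [24].

We say that *SVP is easy* if, for some constant $c$, a bounded-error quantum polynomial-time algorithm finds, in every rational lattice of rank $r$, a nonzero vector within a factor $r^c$ of the shortest.

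### 2.3 Hidden Shifts

In the *abelian hidden shift problem*, a finite abelian group $G$ is given as a product of cyclic groups. We have oracles for injective functions $F_0,F_1$ satisfying $F_1(\alpha)=F_0(\alpha+\sigma)$, and must find $\sigma$. Kuperberg [7] solves this with probability $0.99$ using $2^{O(\sqrt{\log|G|})}$ time and queries, up to a polynomial factor in the length of the function values.

We also need two facts about quantum algorithms that make $Q$ queries.

- Changing the oracle on a set $S$ moves the final state by at most $2\sum_{j\le Q}\sqrt{p_j}$, where $p_j$ is the weight of the $j$th query on $S$ in the original run [25].
- Replacing a uniformly random function by a $2Q$-wise independent one leaves the output distribution unchanged [26].

## 3 Finding Relations among Keys

Both attacks rest on one procedure, which applies to any commuting permutations.

### 3.1 Problem Definition

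Let $g_1,\ldots,g_m$ be commuting permutations of $X$, and let $x\in X$. The *relation lattice* is
$$\Lambda=\{v\in\mathbb Z^m:g^vx=x\}.$$
The map $v\mapsto g^vx$ embeds $\mathbb Z^m/\Lambda$ in $X$. Hence $\Lambda$ has rank $m$ and volume at most $2^t$.

Some relations may be too long to find, such as the order of a single permutation with a long cycle. We therefore ask for less than a full basis.

**Definition 3.1.** An *$(R,W)$-system* is a list of linearly independent vectors $v_1,\ldots,v_k\in\Lambda$, each of norm at most $W$, such that every vector of $\Lambda$ within distance $R$ of their real span is an integer combination of them. The list may be empty.

### 3.2 Method

For an integer $w\ge3$ to be chosen, put
$$W=2^w,\qquad n=2mw+20,\qquad d=m+n.$$
Let $M$ be the least power of two that is at least $100d^3W$.

**Procedure 1: Finding relations**

*Phase 1: Sampling.* Repeat $n$ times: prepare
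$$M^{-m/2}\sum_{a\in\{0,\ldots,M-1\}^m}|a\rangle|g^ax\rangle,$$
apply the inverse Fourier transform over $\mathbb Z_M^m$ to the first register, and measure it. The outcomes, divided by $M$, form the rows of an $n\times m$ matrix $\widetilde\Theta$.

*Phase 2: Reduction.* Reduce the lattice
$$L=\{(v,\,W(\widetilde\Theta v-z)):v\in\mathbb Z^m,\ z\in\mathbb Z^n\}$$
as in Section 3.2.2, obtaining short vectors $b_1,\ldots,b_k$.

*Phase 3: Output.* Return the first $m$ coordinates of each $b_j$.

#### 3.2.1 What the Samples Reveal

**Lemma 3.2.** *With probability at least $0.995$, there is a linear map $\iota:\mathbb R^m\to\mathbb R^d$ that is the identity in the first $m$ coordinates and satisfies the following.*

1. *Its operator norm is at most 2.*
2. *$\iota(\Lambda)$ is a sublattice of $L$ of volume at most $2^{t+1}$.*
3. *Every vector of $L$ of norm at most $W/8$ lies in $\iota(\Lambda)$.*

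**Proof.** Let $\Lambda^\perp$ be the group of $\theta\in(\mathbb R/\mathbb Z)^m$ with $\theta\cdot v=0$ for all $v\in\Lambda$. The vectors
$$|\psi_\theta\rangle=|\Lambda^\perp|^{-1/2}\sum_{v\in\mathbb Z^m/\Lambda}e^{-2\pi i\theta\cdot v}|g^vx\rangle$$
are orthonormal, and
$$|g^ax\rangle=|\Lambda^\perp|^{-1/2}\sum_{\theta\in\Lambda^\perp} e^{2\pi i\theta\cdot a}|\psi_\theta\rangle.$$
For the analysis, measure the second register in this basis. This does not affect the distribution of the sample, and it produces a uniform $\theta\in\Lambda^\perp$.

Given $\theta$, summing a geometric series shows that coordinate $j$ of the sample takes a particular value at circular distance $\delta$ from $\theta_j$ with probability at most $1/(2M\delta)^2$. For $B\ge1$, its error therefore exceeds $B/M$ with probability at most
$$2\sum_{i\ge0}\frac1{4(B+i)^2}\le\frac1B.$$
Take $B=M/(dW)\ge100d^2$. There are $mn\le d^2/4$ entries. Except with probability $1/400$, we can thus write $\widetilde\Theta=\Theta+\Delta$, where the rows of $\Theta$ are real lifts of the sampled $\theta$'s and every entry of $\Delta$ has magnitude at most $1/(dW)$. In particular, the Frobenius norm of $W\Delta$ is at most $1/2$.

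Set $\iota(v)=(v,W\Delta v)$. Item 1 follows. For $v\in\Lambda$, the choice $z=\Theta v\in\mathbb Z^n$ shows that $\iota(v)\in L$. The map multiplies volume by
$$\det(I+W^2\Delta^{\mathsf T}\Delta)^{1/2}\le e^{1/8}<2.$$
This proves item 2.

If $v\in\mathbb Z^m\setminus\Lambda$, then $\theta\cdot v$ is uniform on a nontrivial finite subgroup of $\mathbb R/\mathbb Z$. It is at distance at least $1/4$ from zero with probability at least $1/3$. There are at most $W^m$ integer vectors of norm at most $W/8$. So, except with probability $W^m(2/3)^n<0.001$, every such vector outside $\Lambda$ has a coordinate of $\Theta v$ at distance at least $1/4$ from $\mathbb Z$.

Now suppose $(v,W(\widetilde\Theta v-z))$ has norm at most $W/8$. Then
$$\|\Theta v-z\|\le1/8+\|\Delta v\|\le3/16.$$
Hence $v\in\Lambda$. The vector $\Theta v-z$ is then integral, so it is zero. This proves item 3. □

#### 3.2.2 Separating the Relations

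The lattice $L$ has a basis consisting of the $n$ vectors $(0,We_i)$ followed by the $m$ vectors $(e_j,W\widetilde\Theta e_j)$. Its values $\ell_i$ are $n$ copies of $w$ followed by $m$ zeros. We want to move the small values to the front while keeping every value in $[0,w]$.

Fix an integer $\beta\ge1$, and divide the indices into consecutive *blocks* of size $\beta$, ignoring an incomplete last block. Two adjacent blocks are *eligible* if all their values $\ell_i$ lie in $[w/4,3w/4]$. Restricting block operations to eligible pairs is what preserves the range.

Run LLL, and then repeat the following step. For each eligible pair, compute an HKZ basis of the lattice generated by its $2\beta$ vectors, projected orthogonally to all earlier vectors. If some pair's HKZ basis lowers the sum of $\ell_i$ over its first block by at least 1, make that change of basis and run LLL again. Otherwise stop.

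Return $b_1,\ldots,b_k$, where $k$ is the last index with $\ell_k\le w/4$, or $k=0$ if there is none.

**Lemma 3.3.** *Suppose $L$ has a rank-$m$ sublattice of volume at most $2^{t+1}$, and*
$$w\ge8\beta,\qquad \beta w^2>32(t+1)\log(8\beta),\qquad W^{1/4}\ge8\sqrt d. \tag{1}$$
*The reduction takes time $2^{O(\beta)}d^{O(1)}$. Each returned vector has norm at most $W/8$, and every vector of $L$ within distance $W^{1/4}$ of their span is an integer combination of them.*

**Proof.** *The range is preserved.* LLL keeps all values in $[0,w]$. Consider an HKZ step on an eligible pair. A nonzero lattice vector is at least as long as the shortest Gram-Schmidt vector of any basis, so the first new value is at least $w/4$. The others are then at least $w/4-\beta\ge0$.

Each new Gram-Schmidt vector is no longer than any old basis vector of the pair whose projection at that position is nonzero. The old projected basis was size-reduced, so its vectors have norm at most $\sqrt{2\beta}\,2^{3w/4}\le W$. The new values are therefore at most $w$.

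*The reduction stops.* The potential
$$\sum_{j\le d/\beta}\ \sum_{i\le j\beta}\ell_i$$
lies in $[0,d^2w]$. LLL does not increase it, and each HKZ step lowers it by at least 1. After each LLL call, the basis entries are multiples of $1/M$ of magnitude at most $\sqrt d\,W$. Since $w\le d$, the time bound follows.

*Few values lie in the middle.* Write a basis of the given sublattice in echelon form with respect to $b_1,\ldots,b_d$, so that the last nonzero coefficients occur at positions $i_1<\cdots<i_m$. Its $j$th vector has distance at least $\|b_{i_j}^*\|$ from the span of the preceding ones. This is the argument of [19], and for $I=\{i_1,\ldots,i_m\}$ it gives $\sum_{i\in I}\ell_i\le t+1$.

Since $\sum_i\ell_i=nw$, we also have
$$\sum_{i\notin I}(w-\ell_i)=\sum_{i\in I}\ell_i\le t+1.$$
Every term in both sums is nonnegative. Consequently
$$\#\{i:w/4\le\ell_i\le3w/4\}\le 8(t+1)/w. \tag{2}$$

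*Eligible blocks descend slowly.* Let $h_1,\ldots,h_{2\beta}$ be the logarithmic Gram-Schmidt lengths of an HKZ basis, and let $A_i$ be the average of $h_i,\ldots,h_{2\beta}$. Minkowski's bound gives
$$(2\beta-i)(A_i-A_{i+1})=h_i-A_i\le\tfrac12\log(2\beta).$$
Dividing by $2\beta-i$ and summing over $i\le\beta$ gives $A_1-A_{\beta+1}\le\frac12\log(2\beta)$. Thus the first half's average exceeds the second half's by at most $\log(2\beta)$.

At termination, HKZ reduction of an eligible pair would lower its first average by less than $1/\beta$, while preserving the sum of the two averages. So the actual average falls across the pair by at most
$$\log(2\beta)+2/\beta\le\log(8\beta).$$

*No large value precedes a small one.* Suppose $p<q$, $\ell_p>3w/4$, and $\ell_q\le w/4$. Choose such indices with $q-p$ minimal. All values strictly between them lie in $(w/4,3w/4]$. The LLL condition gives $q-p>w\ge8\beta$, so this interval contains $J\ge2$ complete blocks.

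The same condition shows that the first of these blocks has average at least $3w/4-\beta$, and the last has average at most $w/4+\beta$. All consecutive pairs among them are eligible. Hence
$$(J-1)\log(8\beta)\ge w/2-2\beta\ge w/4.$$
By (2), $\beta J\le8(t+1)/w$. Together these inequalities contradict (1).

*Conclusion.* We have $\ell_i\le3w/4$ for all $i\le k$. Size reduction gives $\|b_i\|\le\sqrt d\,W^{3/4}\le W/8$ for these indices. A lattice vector whose last nonzero coefficient has index $i>k$ is at distance at least $\|b_i^*\|>W^{1/4}$ from the span of $b_1,\ldots,b_k$. □

### 3.3 The Cost of Finding Relations

Put $\tau=(t\log t)^{1/3}$.

**Theorem 3.4.** *Let $g_1,\ldots,g_m$ be commuting permutations of $X\subseteq\{0,1\}^t$, let $x\in X$, and let $R\ge2$. A quantum algorithm finds an $(R,W)$-system with probability at least $0.99$, in time $(tW)^{O(1)}$, where*
$$W=(mR)^{O(1)}2^{O(\tau)}.$$
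*It uses the permutations only through the map $a\mapsto g^ax$ on $\{0,\ldots,M-1\}^m$, with $M=W^{O(1)}$. If SVP is easy, the same holds with $W=(mR)^{O(1)}$.*

**Proof.** Take $\beta=\lceil\tau\rceil$ and $w=\lceil c_0(\tau+\log(mR))\rceil$, with $c_0$ a sufficiently large constant. Then (1) holds and $W^{1/4}\ge2R$.

By Lemmas 3.2 and 3.3, the returned vectors are $b_j=\iota(v_j)$, where the $v_j\in\Lambda$ are independent and have norm at most $W$. If $v\in\Lambda$ is within $R$ of their span, then $\iota(v)$ is within $2R$ of the span of the $b_j$. It is therefore an integer combination of the $b_j$, and $v$ is the same combination of the $v_j$.

If SVP is easy with exponent $c$, choose $w=O(\log(mR))$ so that $W\ge16Rd^{c+1/2}$, and replace Phase 2 as follows. Given $b_1,\ldots,b_k$, project $L$ orthogonally to their span and find a primitive, approximately shortest vector of the projection. If its norm is at most $2Rd^c$, append a size-reduced lift and continue. Otherwise, or if $k=d$, stop. Repetition makes the total error probability of these calls at most $0.005$.

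The list always generates the intersection of $L$ with its span, and its vectors have norm at most $2Rd^{c+1/2}\le W/8$. At termination, the projection has no nonzero vector of norm at most $2R$. The preceding argument now applies. □

## 4 Security against Chosen Plaintexts

We first show that the victim's key can be expressed through the attacker's keys. This is the usual counting argument for dissociated sets.

**Lemma 4.1.** *Fix $x\in X$. Let $g_0,\ldots,g_m$ be encryptions under independently generated keys. With probability at least $1-t/(m+1)$, there is $\varepsilon\in\{-1,0,1\}^m$ such that*
$$g_0x=g_1^{\varepsilon_1}\cdots g_m^{\varepsilon_m}x.$$

**Proof.** Call a set $I\subseteq\{0,\ldots,m\}$ *free* if the points $(\prod_{j\in J}g_j)x$, for $J\subseteq I$, are distinct. A free set has at most $t$ elements.

Take a maximal free set $I$ and an index $i\notin I$. Two distinct subsets of $I\cup\{i\}$ give the same point. Exactly one contains $i$, since otherwise cancellation would contradict the freeness of $I$. So $g_ix$ can be expressed through the other keys with exponents in $\{-1,0,1\}$.

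At most $t$ indices lack such an expression. By symmetry, index 0 lacks one with probability at most $t/(m+1)$. □

**Theorem 4.2.** *For any commutative cipher, fix $x\in X$ and generate $K$ at random. A quantum attacker with adaptive classical queries to $E_K$ finds a substitute for $K$ at $x$ with probability at least $0.9$. The time, the number of queries, and the length of the substitute are $2^{O((t\log t)^{1/3})}$. If SVP is easy, all three are polynomial in $t$.*

**Proof.** Generate $m=100t$ keys, and put $g_0=E_K$. Apply Theorem 3.4 to $g_0,\ldots,g_m$ with $R=\sqrt{m+1}$.

To implement the required map, first obtain the table
$$x_0=x,\qquad x_j=E_K(x_{j-1})\quad(1\le j<M)$$
by classical queries. On input $(a_0,\ldots,a_m)$, scan the table for entry $a_0$ and apply $g_1^{a_1}\cdots g_m^{a_m}$ to it. This has a reversible circuit of size $(tM)^{O(1)}$ that makes no further use of $K$.

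By Lemma 4.1, with probability at least $0.99$ there is a relation of norm at most $R$ whose coordinate 0 equals 1. With probability at least $0.98$, it is an integer combination of the returned vectors $v_1,\ldots,v_k$. Their coordinates $c_1,\ldots,c_k$ in position 0 then have greatest common divisor 1.

Find integers $a_j$ with $\sum_ja_jc_j=1$. Relabel so that $c_1\ne0$. Reduce each $a_j$, $j\ge2$, modulo $|c_1|$, and adjust $a_1$ to preserve the sum. Then $|a_j|\le W$ for $j\ge2$, and $|a_1|\le1+kW$.

The relation $\sum_ja_jv_j$ has the form $(1,-v)$ and has norm $O(mW^2)$. The vector $v$ is the required substitute. The two bounds follow from the two values of $W$ in Theorem 3.4. □

If a public key allows anyone to evaluate $E_K$, the cipher is a family of commuting trapdoor permutations. The attacker can then build the table itself.

**Corollary 4.3.** *In any family of commuting trapdoor permutations of $X\subseteq\{0,1\}^t$, a message chosen independently of the key can be recovered from its ciphertext and the public key, with probability at least $0.9$, in quantum time $2^{O((t\log t)^{1/3})}$. If SVP is easy, polynomial time suffices.*

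**Proof.** Run the attack starting from the ciphertext $y=E_K(x)$. Points in one orbit have the same relation lattice, so Lemma 4.1 for $x$ applies to $y$. Output $g^{-v}y$. □

No transitivity is needed here. An efficient, quantum-secure family of commuting trapdoor permutations would therefore imply that every polynomial approximation to the shortest vector problem is quantumly hard, whatever assumption the family was designed around.

## 5 The Case of a Single Known Plaintext

A semihonest site cannot obtain a long chain of repeated encryptions. We now show that one plaintext and its ciphertext suffice, at a higher cost.

The obstacle is that the relations we can find may not have full rank. We complete them with artificial relations, and show that a hidden shift algorithm is unlikely to notice.

**Theorem 5.1.** *For any commutative cipher, fix $x\in X$ and generate $K$ at random. Given only $x$ and $y=E_K(x)$, a quantum attacker finds a substitute for $K$ at $x$ with probability at least $0.9$. The time and the length of the substitute are $2^{O(\sqrt t)}$. Both are polynomial in $t$ if SVP is easy and the abelian hidden shift problem has a quantum polynomial-time algorithm.*

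**Proof.** Generate $m=100t$ keys. By Lemma 4.1, except with probability $0.01$, we have $y=g^\varepsilon x$ for an unknown $\varepsilon\in\{-1,0,1\}^m$.

Let $Q\ge1$ bound the queries of the hidden shift algorithm on groups of order at most $2^t$, with function values of $2t+7$ bits. Put
$$\rho=10^5mQ^2,\qquad R=2\rho\sqrt m.$$
Use Theorem 3.4 to find an $(R,W)$-system $v_1,\ldots,v_k$ for the attacker's keys. Let $\Lambda_0$ be the lattice it generates, $V$ its real span, and $r=m-k$. Assume for now that both steps succeed.

*Step 1: Constructing a group.* Take an orthonormal basis of $V^\perp$, multiply it by $\rho$, and round to integer vectors $u_1,\ldots,u_r$, each with error at most $\sqrt m$. The error matrix has operator norm at most $m\le\rho/2$. The $v_j$ and $u_i$ therefore form a basis of $\mathbb R^m$. If $q(a)$ denotes the vector of coefficients of the $u_i$ in $a$, then
$$\frac\rho2\|q(a)\|\le\operatorname{dist}(a,V)\le2\rho\|q(a)\|. \tag{3}$$

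Let $\Lambda_1$ be the lattice generated by this basis, and set $G=\mathbb Z^m/\Lambda_1$. Smith normal form gives its cyclic decomposition in polynomial time [27]. For $\alpha\in G$, let $[\alpha]\in\mathbb Z^m$ be the representative whose basis coefficients all lie in $[0,1)$. Its norm is at most $m(W+2\rho)$. Define
$$f_0(\alpha)=g^{[\alpha]}x,\qquad f_1(\alpha)=g^{[\alpha]}y.$$
Each can be evaluated in time $(mW\rho)^{O(1)}$.

The function $f_0$ is injective. Indeed, if $f_0(\alpha)=f_0(\alpha')$, then $[\alpha]-[\alpha']\in\Lambda$. By (3), this vector is within $R$ of $V$, so it belongs to $\Lambda_0\subseteq\Lambda_1$. In particular, $|G|\le2^t$.

*Step 2: Obtaining an approximate shift.* Let $\sigma$ be the class of $\varepsilon$ in $G$. By (3),
$$\sum_i|q_i(\varepsilon)|\le2m/\rho<1/2. \tag{4}$$
If $q([\alpha])+q(\varepsilon)\in[0,1)^r$, then $[\alpha]+\varepsilon-[\alpha+\sigma]$ lies in $\Lambda_1$ and has $q=0$. It therefore lies in $\Lambda_0$, which gives
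$$f_1(\alpha)=f_0(\alpha+\sigma). \tag{5}$$

For each $i$, the group $q_i(\mathbb Z^m)$ is $\nu^{-1}\mathbb Z$ for some positive integer $\nu$. For uniform $\alpha$, the value $q_i([\alpha])$ is uniform on $\{0,1/\nu,\ldots,(\nu-1)/\nu\}$. Adding $q_i(\varepsilon)$ takes it outside $[0,1)$ with probability exactly $|q_i(\varepsilon)|$. By (4), the set $S$ where (5) fails has density at most $2m/\rho$.

*Step 3: Hiding the errors.* Choose a uniform $\omega\in G$ and a random function $h:\{0,1\}^t\to\{0,1\}^{2t+7}$. Run the hidden shift algorithm on
$$F'_b(\alpha)=h(f_b(\alpha+\omega)),\qquad b\in\{0,1\}.$$
Compare these oracles with
$$F_b(\alpha)=h(f_0(\alpha+\omega+b\sigma)).$$
Except with probability $1/256$, $h$ is injective, and $(F_0,F_1)$ is an exact instance with shift $\sigma$.

Since $f_0$ is injective, $F_0$ is a uniformly random function for each value of $\omega$. Hence $(F_0,F_1)$ is independent of $\omega$. The two pairs of oracles differ only on $S-\omega$, so each query in the exact run has expected weight at most $2m/\rho$ there. By [25] and Jensen's inequality, the expected distance between the final states is at most
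$$2Q\sqrt{2m/\rho}<0.01.$$
By [26], we may implement $h$ with a random polynomial of degree less than $2Q$ over the field of $2^{2t+7}$ elements.

*Step 4: Recovering the substitute.* Given $\sigma$, output its representative $v$ with all basis coefficients in $[-1/2,1/2)$. The vector $v-\varepsilon$ lies in $\Lambda_1$. By (4), its $q$-coordinates are integers of magnitude less than 1. Thus $v-\varepsilon\in\Lambda_0$, and $g^vx=y$.

The total failure probability is at most $0.04+1/256<0.1$. With Kuperberg's algorithm, $Q$, $\rho$, and $W$ are all $2^{O(\sqrt t)}$, because $\tau=O(\sqrt t)$. Under the two additional hypotheses, they are all polynomial in $t$. □

Decryption is not needed to find or check $v$. One can add the same large integer to every exponent, both in $f_0,f_1$ and on the two sides of the check $g^vx=y$. Corollary 6.1 below therefore also covers commuting permutations with no efficient inverse.

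## 6 Consequences for Privacy and Communication Costs

The security experiment of [1] shows an attacker two sets of items and the encryption of one of them. Items are first hashed, to remove any algebraic relation between them. We accordingly take the plaintexts to be independent.

**Corollary 6.1.** *For any commutative cipher, draw $x_1,\ldots,x_4$ independently from a distribution on $X$ that gives no point probability above $1/4$. Choose one of the pairs $(x_1,x_2)$ and $(x_3,x_4)$ uniformly, encrypt it under a random key, and shuffle it. A quantum attacker given the plaintexts and the result identifies the chosen pair with probability at least $0.7$, in time $2^{O(\sqrt t)}$.*

**Proof.** Applying one key to both coordinates defines a commutative cipher on $X^2$. Run Theorem 5.1 for this cipher with plaintext $(x_1,x_2)$, once for each order of the ciphertexts. Answer "first" if either run returns a valid substitute within the stated bounds. If the first pair was chosen, this happens with probability at least $0.9$.

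If the second was chosen, a valid substitute places $(x_3,x_4)$ or $(x_4,x_3)$ in the orbit of $(x_1,x_2)$. Condition on $x_1,x_2$. We show that each event has probability at most $1/4$, and by symmetry treat only the first.

If $x_2=ux_1$ for a group element $u$, the event requires $x_4=ux_3$, which has probability at most $1/4$. Otherwise $x_1$ and $x_2$ lie in different orbits, with probabilities $p$ and $p'$, and the event has probability at most $pp'\le1/4$.

The attacker is therefore correct with probability at least $(0.9+0.5)/2$. □

For a transitive cipher, the attack exposes exactly what the mining protocol is meant to protect. In the first message of Protocol 1 of [1], a site sends its encrypted locally frequent itemsets, shuffled and padded with fake itemsets to the size $C$ of the public candidate list.

**Corollary 6.2.** *Suppose the cipher is transitive, the fake itemsets are distinct, and candidates and fakes are hashed to independent uniform elements of $X$. If a site has at least three locally frequent candidates, the recipient of its first message can determine exactly which candidates they are. This takes quantum time $C^{O(1)}2^{O(\sqrt t)}$ and succeeds with probability at least $0.9-18C^4/|X|$.*

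**Proof.** Run Theorem 5.1 on every pair consisting of a hashed candidate and a received ciphertext. Keep a resulting permutation if it maps at least three hashed candidates into the received set. With probability at least $0.9$, the site's permutation $s$ is found and kept. It identifies the locally frequent candidates, provided the hash values are distinct.

A transitive abelian permutation group acts regularly, so we may identify it with $X$ and write it additively. There are at most $2C$ hashed labels. Except with probability $18C^4/|X|$, their values are distinct and satisfy no equation $z-x=z'-x'$ in which some label occurs exactly once.

Suppose that $s'\ne s$ is also kept. There are then distinct candidates $x_1,x_2,x_3$ and transmitted plaintexts $z_1,z_2,z_3$ with $z_i-x_i=s'-s\ne0$. Relabel so that $z_1\ne x_2$. Since also $z_1\ne x_1$ and $z_1\ne z_2$, the equation $z_1-x_1=z_2-x_2$ is one of those excluded. □

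These bounds translate directly into costs. Say that a cipher has $\lambda$ bits of security against a type of attack if every successful quantum attack of that type takes at least $2^\lambda$ operations. For ciphers as in Definition 2.1, we obtain:

| Attack to be resisted | Necessary ciphertext length |
|---|---|
| Passive distinguishing (Corollary 6.1) | $t=\Omega(\lambda^2)$ |
| Finding a substitute with chosen plaintexts (Theorem 4.2) | $t=\Omega(\lambda^3/\log\lambda)$ |
| Inversion from a public key (Corollary 4.3) | $t=\Omega(\lambda^3/\log\lambda)$ |

With $N$ sites, the encryption phase of Protocol 1 in [1] sends $CN^2$ ciphertexts. Meeting its security requirement at quantum level $\lambda$ therefore takes $\Omega(\lambda^2CN^2)$ bits with any such cipher.

## 7 Conclusions and Further Work

Exact commutativity on a fixed domain is enough to give a quantum attacker a subexponential algorithm. Concealing the group, preventing fast powering, lengthening the keys, or changing their distribution cannot restore exponential security. For chosen-plaintext and public-key security, the hardness of approximating shortest lattice vectors is a necessary assumption.

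The bounds are asymptotic, and we have not optimized their constants or evaluated concrete parameters. We also do not prove that the exponents $1/2$ and $1/3$ are optimal. Lowering the first would improve on the known attacks against class group actions. Two questions remain open: whether the known-plaintext attack reduces to lattice approximation alone, and whether similar attacks apply when keys commute only with high probability.
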